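# The Exact Communication Cost of Distributed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed learning algorithms replace the transfer of data by the exchange of short messages. This paper determines how many bits such messages must contain in high-dimensional Gaussian linear regression. For any fixed numbers of machines and rounds and any target error, we give the optimal number of bits per parameter, including its constant, as the value of a finite-dimensional minimization problem. Above this threshold, the target is reached by exchanging quantized, debiased ridge estimators. Below it, every protocol fails with probability tending to one, whatever its local computations. The threshold has explicit forms for one round and in the limit of many rounds. With many machines, each holding fewer samples than parameters, interaction reduces the cost from linear to logarithmic in the signal-to-noise ratio.

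## 1 Introduction

Large data sets are often stored on several machines, and the cost of communication limits the accuracy with which they can be analyzed. Divide-and-conquer methods address this difficulty by combining local estimators (see, e.g., [7, 8, 21, 24]). A complementary line of work asks how much communication any method requires [2, 3, 4, 9]. We study the latter question for linear regression. Machine $j\in\{1,\dots,M\}$ holds $Z_j=(X_j,y_j)$, where
$$
y_j=X_j\beta+\epsilon_j. \tag{1.1}
$$
Here $X_j\in\mathbb R^{n_j\times d}$ is a Gaussian design, $\epsilon_j$ is Gaussian noise, and $n_j$ is proportional to $d$. After $T$ rounds of broadcasts, an estimator $\widehat\beta$ is computed from the messages. What is the smallest number of bits for which $\|\widehat\beta-\beta\|^2/d\le D$ is attainable?

Existing lower bounds for distributed regression hold up to constant or logarithmic factors. A sharp threshold is known when each machine observes $\beta$ directly in Gaussian noise, which is the quadratic Gaussian CEO problem [18, 19]. That solution relies on independence across coordinates. In (1.1) the coordinates are coupled through a private matrix with order $d^2$ entries. Moreover, what a machine can extract from its data depends on what it has already heard. To our knowledge, the threshold for (1.1) was unknown even for two machines and one round.

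We determine this threshold for all fixed $M$ and $T$. The main difficulty is the lower bound, which must cover arbitrary encodings and the non-Gaussian posteriors that they create. We split each machine's score into a part that its messages can describe and a remainder that they cannot. We then show that, under every protocol, the first part grows from round to round by asymptotically independent Gaussian increments. A volume comparison gives the exact cost of describing it.

Section 2 introduces the notation and the rate function, and Section 3 states the results. Section 4 discusses their consequences and related work. The proofs occupy Section 5 and the appendices.

## 2 Preliminaries

### 2.1 Basic Notations

Logarithms are natural, and limits are taken as $d\to\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For vectors of any common length, set
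$$
\langle a,b\rangle=a^\top b/d,\qquad |a|^2=\langle a,a\rangle .
$$
Let $A_j=X_j^\top X_j$, and let $s_j=X_j^\top\epsilon_j$ be the score of machine $j$.

A sequence of random vectors or scalars is *tame* if $|a|$ is bounded in every $L^p$, $p<\infty$. We write $a\approx b$ if $\mathbb E|a-b|^2\to0$. This relation is preserved by conditional expectation. For tame sequences it is equivalent to convergence in probability, so it is also preserved by products and inner products with tame quantities.

### 2.2 Communication Protocols

A $T$-round protocol uses a public random seed that is independent of $\beta$ and the data. In round $t$, machine $j$ broadcasts a measurable function $W_{j,t}$ of $Z_j$, the seed and the transcript $\Pi_{t-1}=(W_{i,u})_{i\le M,u<t}$. The output $\widehat\beta$ is a function of $\Pi_T$ and the seed. Private randomness is covered, since it can be made public.

The protocol has *rate* $R$ if, for every seed, $\Pi_T$ takes at most $e^{Rd}$ values. This includes all protocols whose prefix-free messages total at most $Rd/\log 2$ bits.

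### 2.3 The Rate Function

Let $\alpha_1,\dots,\alpha_M,\lambda>0$. For $\ell>0$, let $F_j(\ell)$ be the positive solution $c$ of
$$
c=(\alpha_j-c)(c+\ell). \tag{2.1}
$$
The inverse of $F_j$ is $c\mapsto c/(\alpha_j-c)-c$, which is increasing and convex on $((\alpha_j-1)_+,\alpha_j)$. Hence $F_j$ is strictly increasing, concave, and Lipschitz on $[\lambda,\infty)$.

A *schedule* is an array $\rho\in[0,\infty)^{M\times T}$. Starting from $x_{j,0}=0$, define
$$
\ell_{j,t}=\lambda+\sum_{i\ne j}x_{i,t-1},\qquad c_{j,t}=F_j(\ell_{j,t}),\qquad
x_{j,t}=e^{-2\rho_{j,t}}x_{j,t-1}+(1-e^{-2\rho_{j,t}})c_{j,t}. \tag{2.2}
$$
By induction, $x_{j,t-1}\le x_{j,t}<c_{j,t}\le c_{j,t+1}$. Informally, $c_{j,t}$ is the precision that machine $j$ could contribute in round $t$, and $x_{j,t}$ is the precision that it has transmitted.

Put $L_T(\rho)=\lambda+\sum_jx_{j,T}$. For $0<D<1/\lambda$, the *rate function* is
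$$
R_T(D)=\frac12\log\frac1{\lambda D}+\inf\Big\{\sum_{j,t}\rho_{j,t}:\ L_T(\rho)\ge\frac1D\Big\}, \tag{2.3}
$$
with $\inf\emptyset=\infty$. Since $L_T$ is continuous and $L_T(0)=\lambda$, any feasible schedule can be scaled down until $L_T(\rho)=1/D$.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (sampling scheme).** The integers $M,T$ are fixed, and $n_j/d\to\alpha_j\in(0,\infty)$. The entries of $X_j$ are $N(0,1/d)$ and those of $\epsilon_j$ are $N(0,1)$. All these entries are independent of each other and of $\beta$.

**Assumption 2 (random effects).** $\beta\sim N(0,\lambda^{-1}I_d)$.

Thus $1/\lambda$ is the signal-to-noise ratio. We write $\mathbb P$ for probability under both assumptions, and $\mathbb P_\beta$ for probability under Assumption 1 with $\beta$ fixed.

### 3.2 Mini-max Lower Bounds

**Theorem 1 (lower bound).** Let $0<D<1/\lambda$ and $R<R_T(D)$. Every sequence of $T$-round protocols of rate $R$ satisfies
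$$
\mathbb P\{|\widehat\beta-\beta|^2\le D\}\to0
\qquad\text{and}\qquad
\inf_{|\beta|^2\le1/\lambda}\mathbb P_\beta\{|\widehat\beta-\beta|^2\le D\}\to0 .
$$

### 3.3 Upper Bounds

**Theorem 2 (upper bound).** Let $0<D<1/\lambda$ and $R>R_T(D)$. There are $T$-round protocols of rate $R$ such that, for every $\varepsilon>0$,
$$
\mathbb P\{|\widehat\beta-\beta|^2\le D+\varepsilon\}\to1
\qquad\text{and}\qquad
\inf_{|\beta|^2\le1/\lambda}\mathbb P_\beta\{|\widehat\beta-\beta|^2\le D+\varepsilon\}\to1 .
$$

The communication threshold is therefore $R_T(D)/\log2$ bits per parameter, in both the Bayesian and the mini-max sense.

## 4 Discussions and Comparisons

### 4.1 Discussions on the Rate Function

Suppose that all $\alpha_j$ equal $\alpha$, and write $F=F_j$. The optimally tuned ridge estimator on the pooled data has limiting error $D_*$, the positive solution of $1/D_*=\lambda+M\alpha/(1+D_*)$.

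**Corollary 1.** Let $D_*<D<1/\lambda$ and $x=(1/D-\lambda)/M$.

(a) If $x\ge F(\lambda)$, then $R_1(D)=\infty$. Otherwise
$$
R_1(D)=\frac12\log\frac1{\lambda D}+\frac M2\log\frac{F(\lambda)}{F(\lambda)-x}.
$$

(b) If $M\ge2$ and $R_1(D)<\infty$, then $R_2(D)<R_1(D)$.

(c) In the limit of many rounds,
$$
\lim_{T\to\infty}R_T(D)=\frac12\log\frac1{\lambda D}+\frac M2\int_0^x\frac{dz}{F(\lambda+(M-1)z)-z}.
$$

As $M\to\infty$, the last terms in (a) and (c) tend to
$$
\frac{1/D-\lambda}{2F(\lambda)}\qquad\text{and}\qquad\frac12\int_\lambda^{1/D}\frac{dL}{F(L)}.
$$
If $\alpha<1$, then $F(\lambda)\sim\alpha\lambda/(1-\alpha)$ as $\lambda\to0$. For fixed $D$, the one-round cost then grows like $(1-\alpha)/(2\alpha D\lambda)$. The many-round cost grows only like $(2\alpha)^{-1}\log(1/\lambda)$.

### 4.2 Comparisons with Related Results

The bounds in [2, 3, 4, 9] identify orders of magnitude for several estimation problems. Arjevani and Shamir [1] ask for multi-round lower bounds without structural assumptions on the algorithm, and note that their constructions do not cover randomly partitioned data. Theorem 1 is such a bound for i.i.d. regression data, and its constant is sharp.

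The closest exact result is the solution of the Gaussian CEO problem by Oohama [18] and by Prabhakaran, Tse and Ramchandran [19]. Replacing $F_j$ by the constant $\alpha_j$ in (2.3) gives their sum rate, for every $T$. In regression $F_j(\ell)$ is smaller than $\alpha_j$ and increases with $\ell$, which is why interaction saves bits.

Dobriban and Sheng [7, 8] compute exact risks of unquantized averaging methods. In one round and without quantization, our estimator is a weighted sum of local ridge estimators, as in [7]. Han, Zhu, Niu and Baron [14] optimize coding rates within a particular message passing algorithm. Celentano, Montanari and Wu [5] prove exact limits within the class of first order methods. These works do not give lower bounds for arbitrary messages.

Our protocol combines expectation propagation [17, 20], coding with side information [23] and the Poisson representation of Li and El Gamal [16]. The lower bound uses Gaussian perturbation of a posterior [10, 11], a Fisher information bound for short messages [2], and the backward factorization of sequential rate-distortion theory [22]. Integration by parts with posterior replicas comes from spin glass theory; see in particular Chatterjee [6]. The principal new step is Lemma 6.

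### 4.3 Further Discussion

1. **Growing numbers of rounds.** Corollary 1(c) takes $T\to\infty$ after $d\to\infty$. We do not prove a lower bound for $T$ growing with $d$.
2. **Efficient coding.** The local estimators require only ridge regression, but the code in Lemma 2 uses exhaustive search.
3. **General designs.** Unknown covariances and anisotropic priors are outside the present analysis.

## 5 Convergence Analysis

We prove Theorem 2 first and then Theorem 1. The standard facts (F1)–(F4) are stated in Appendix A.

### 5.1 Deriving Upper Bounds

Fix a schedule. We first describe an ideal protocol that broadcasts real vectors $S_{j,t}$, starting from $S_{j,0}=0$. For machine $j$ in round $t$, abbreviate
$$
\ell=\ell_{j,t},\qquad c=c_{j,t},\qquad \theta=1-e^{-2\rho_{j,t}},\qquad a=c-x_{j,t-1}.
$$
With a fresh standard Gaussian vector $G_{j,t}$, the machine computes
$$
\begin{aligned}
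b&=(A_j+\ell I)^{-1}\Big(X_j^\top y_j+\sum_{i\ne j}S_{i,t-1}\Big),\qquad U_{j,t}=X_j^\top(y_j-X_jb)+cb,\\
S_{j,t}&=(1-\theta)S_{j,t-1}+\theta U_{j,t}+\sqrt{\theta(1-\theta)a}\,G_{j,t}.
\end{aligned} \tag{5.1}
$$
In this subsection, let $w_{j,t}=U_{j,t}-c_{j,t}\beta$ and $v_{j,t}=S_{j,t}-x_{j,t}\beta$.

**Lemma 1.** Under Assumptions 1 and 2, the vectors $w_{j,t},v_{j,t}$ are asymptotically orthogonal to $\beta$ and to all $w_{i,u},v_{i,u}$ with $i\ne j$. Moreover, for $u\le t$,
$$
\langle w_{j,t},w_{j,u}\rangle\approx c_{j,u},\qquad
\langle w_{j,t},v_{j,u}\rangle\approx\langle v_{j,t},v_{j,u}\rangle\approx x_{j,u}.
$$

*Proof.* Let $\pi_j$ be the limiting spectral law of $A_j$. Put
$$
\Psi_{j,t}(r)=\frac{c_{j,t}+\ell_{j,t}}{r+\ell_{j,t}},\qquad f_{j,t}=-\lambda\beta+\sum_{i\ne j}v_{i,t-1}.
$$
Then $\int\Psi_{j,t}\,d\pi_j=1$ by (F1), and (5.1) becomes
$$
\begin{aligned}
w_{j,t}&=\Psi_{j,t}(A_j)s_j+(\Psi_{j,t}-1)(A_j)f_{j,t},\\
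v_{j,t}&=v_{j,t-1}+\theta(w_{j,t}-v_{j,t-1})+\sqrt{\theta(1-\theta)a}\,G_{j,t}.
\end{aligned} \tag{5.2}
$$

Consider vectors $K_1(A_{j_1})\cdots K_p(A_{j_p})z$ with $p\ge0$, where each $K_k$ is continuous and has mean zero under $\pi_{j_k}$. The vector $z$ is either $\beta$, with index $i=0$, or one of $G_{i,u}$ and $\chi(A_i)s_i$, with index $i$ and continuous $\chi$. Call such a vector a *word* if consecutive entries of $(j_1,\dots,j_p,i)$ differ. Call the first entry its *head*.

We claim that words with different heads have inner product $o_{\mathbb P}(1)$. Condition on the designs. If the words are built on different Gaussian vectors among $\beta,G_{i,u},\epsilon_i$, the claim is immediate. Otherwise their inner product concentrates around a constant multiple of
$$
d^{-1}\operatorname{tr}\big[K_p\cdots K_1K'_1\cdots K'_{p'}B\big],
$$
where $B$ is the identity or a continuous function of $A_i$. The product preceding $B$ is nonempty and alternating, and its last factor is not a function of $A_i$. Split $B$ into a constant and a centered function. Both traces vanish by (F1), proving the claim. The same argument shows that a word with $p\ge1$ is asymptotically orthogonal to every $G_{i,u}$.

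By (5.2), $w_{j,t}$ and $v_{j,t}$ are linear combinations of words with head $j$. This proves the orthogonality statements. It also gives $\langle w_{j,t},G_{j,u}\rangle\approx0$.

For the remaining statements, we use induction on $t$ and drop $j$. The induction hypothesis gives $\langle f_t,f_u\rangle\approx\ell_u$. Neither $f_t$ nor $f_u$ contains a word with head $j$. Centering $(\Psi_t-1)(\Psi_u-1)$ and applying the claim, we obtain
$$
\langle w_t,w_u\rangle\approx\int r\Psi_t\Psi_u\,d\pi+\ell_u\int(\Psi_t-1)(\Psi_u-1)\,d\pi
=\int(r+\ell_u)\Psi_t\Psi_u\,d\pi-\ell_u=c_u .
$$
As a function of $u\le t$, the limit of $\langle w_t,v_u\rangle$ therefore obeys the recursion for $x_u$, and so equals $x_u$. Consequently $w_t-v_{t-1}$ is asymptotically orthogonal to $v_u$ for $u<t$, and its squared norm tends to $a$. Now (5.2) gives $\langle v_t,v_u\rangle\approx x_u$ for $u<t$, and
$$
|v_t|^2\approx x_{t-1}+\theta^2a+\theta(1-\theta)a=x_t.\qquad\square
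$$

**Lemma 2.** Suppose that $|u-u'|^2\le\nu+o_{\mathbb P}(1)$, $\sigma>0$ and $R'>\frac12\log(1+\nu/\sigma)$. Using fresh public randomness, an encoder that knows $u$ can generate $u+\sqrt\sigma G$, with $G$ an independent standard Gaussian vector, and a label with at most $e^{R'd}$ values. A decoder that knows $u'$ and the label recovers $u+\sqrt\sigma G$ with probability tending to one.

*Proof.* Take a unit-intensity Poisson process $(z_i,r_i)$ on $\mathbb R^d\times(0,\infty)$. Give its points independent uniform labels from a set of size $\lfloor e^{R'd}\rfloor$. Let $p$ be the density of $N(u,\sigma I)$. The encoder selects the point minimizing $r_i/p(z_i)$ and sends its label. By the Poisson mapping theorem, the selected $z_i$ has density $p$, and the minimum is a standard exponential variable.

For each $\varepsilon>0$, the selected point therefore lies, with probability tending to one, in
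$$
\{(z,r):\ |z-u'|^2\le\nu+\sigma+\varepsilon,\ \ r\le e^{\varepsilon d}(2\pi e\sigma)^{-d/2}\}.
$$
This set has volume at most $e^{\varepsilon d}((\nu+\sigma+\varepsilon)/\sigma)^{d/2}$, which is $o(e^{R'd})$ for small $\varepsilon$. The probability that another of its points carries the same label tends to zero. $\square$

*Proof of Theorem 2.* Choose $\rho$ with $L_T(\rho)=1/D$ and $\frac12\log\frac1{\lambda D}+\sum\rho_{j,t}<R$. We simulate (5.1). A machine with $\rho_{j,t}=0$ sends nothing. The messages of a round are sent simultaneously and decoded in the order $j=1,\dots,M$.

Before decoding message $(j,t)$, everyone knows
$$
\tilde b=\frac1L\Big(\sum_{i<j}S_{i,t}+\sum_{i\ge j}S_{i,t-1}\Big),\qquad L=\lambda+\sum_{i<j}x_{i,t}+\sum_{i\ge j}x_{i,t-1}.
$$
Lemma 1 gives $|\tilde b-\beta|^2\approx1/L$. Apply Lemma 2 with
$$
u=\theta(U_{j,t}-S_{j,t-1}),\qquad u'=\theta a\tilde b,\qquad\sigma=\theta(1-\theta)a.
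$$
Since $u-u'=\theta[a(\beta-\tilde b)+w_{j,t}-v_{j,t-1}]$, Lemma 1 allows $\nu=\theta^2(a^2/L+a)$. Any rate above
$$
\frac12\log\Big(1+\frac\nu\sigma\Big)=\rho_{j,t}+\frac12\log\frac{L+\theta a}{L}
$$
thus suffices for this message.

The next value of $L$ is $L+\theta a$, so the logarithms telescope and total rate $R$ suffices. With probability tending to one, all messages are decoded correctly and the simulation agrees with the ideal protocol. In that protocol, $\widehat\beta=D\sum_jS_{j,T}$ satisfies $|\widehat\beta-\beta|^2\approx D$.

It remains to prove uniformity. In the ideal protocol, each vector $u-u'$ and the final error have the form $B\beta+z$, where $(B,z)$ does not depend on $\beta$ and $\|B\|=O_{\mathbb P}(1)$. By rotation invariance, the law of its norm depends only on $|\beta|$. The bounds proved under Assumption 2 therefore hold on the sphere $|\beta|^2=1/\lambda$. Convexity of the norm on the segment from $-\beta$ to $\beta$ extends them uniformly to the ball. $\square$

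### 5.2 Establishing Lower Bounds

Suppose that $\mathbb P\{|\widehat\beta-\beta|^2\le D\}$ stays above a positive constant along a subsequence. We show that $R\ge R_T(D)$. We may fix the seed, and we may project $\widehat\beta$ onto $\{|b|\le2\lambda^{-1/2}\}$. We then modify the experiment in two ways.

**Smoothing the messages.** Let $\tau=d^{-1/4}$ and $\lambda_d=\lambda(1-\tau)-\tau$. Generate (1.1) with $\beta\sim N(0,\lambda_d^{-1}I)$, but run the protocol on
$$
X_j'=\sqrt{1-\tau}\,X_j+\sqrt\tau H_j,\qquad y_j'=y_j/\sqrt{1+\tau/\lambda_d},
$$
where $H_j$ is an independent copy of $X_j$. The vector $\beta'=\beta\sqrt{(1-\tau)/(1+\tau/\lambda_d)}$ has law $N(0,\lambda^{-1}I)$. Given $\beta$ and the $X_j'$, the coordinates of the vectors $y_j'-X_j'\beta'$ are independent centered Gaussians of variance
$$
\frac{1+\tau|\beta|^2}{1+\tau/\lambda_d}=1+O_{\mathbb P}(\tau d^{-1/2}).
$$
There are $O(d)$ such coordinates, so the primed experiment is within $o(1)$ of the original one in total variation. Also $\beta'\approx\beta$. Hence, in the new experiment, $\widehat D:=|\widehat\beta-\beta|^2\le D+o(1)$ with probability bounded away from zero.

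**Perturbing the posterior.** Fix $\delta\in(0,1)$. Let $\eta$ be uniform on $[0,\delta]$ and let $Y=\eta\beta+\sqrt\eta\,G_0$, with fresh Gaussian noise $G_0$. We append $(\eta,Y)$ to every transcript, including $\Pi_0$. The protocol does not use these variables.

Let $\phi_{j,t}(Z_j,\Pi_t)$ be the probability over $H_j$ that machine $j$, when shown the earlier parts of the given transcript, sends the messages recorded for it in rounds $1,\dots,t$. It depends on $\Pi_t$ only through $(\Pi_{t-1},W_{j,t})$. Given $\Pi_0$, the joint density of $(\beta,Z_1,\dots,Z_M,\Pi_t)$ is proportional to
$$
p_0(\beta)\prod_je^{-d\|X_j\|_F^2/2}\,e^{-\|y_j-X_j\beta\|^2/2}\,\phi_{j,t}(Z_j,\Pi_t), \tag{5.3}
$$
where $p_0$ is Gaussian with covariance $(\lambda_d+\eta)^{-1}I$. In particular, the $Z_j$ are independent given $(\beta,\Pi_t)$.

Through Lemma 6 we fix one machine and omit its index. For $1\le t\le T$, let $\mathcal F_t=\sigma(Z,\Pi_{t-1})$. By (5.3), the posterior of $\beta$ given $\mathcal F_t$ has the form
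$$
\mu_t(db)\,e^{-\|y-Xb\|^2/2}/N_t(X,y), \tag{5.4}
$$
where $\mu_t$ depends only on $\Pi_{t-1}$ and $N_t$ is the normalizer. The same factorization shows that further conditioning on this machine's message $W_t$ leaves the posterior unchanged. Denote its mean and covariance by $m_t$ and $C_t$.

**Lemma 3.** (a) $\mathbb E\|C_t\|_F^2=O(d)$. Consequently, $\langle\beta-m_t,f\rangle\approx0$ for every tame $f$ that is independent of $\beta$ given $\mathcal F_t$.

(b) Let $\mathcal A$ be independent of $\beta$ given $\mathcal F_t$, and suppose that $m_t\approx\bar b$ for some $\mathcal A$-measurable $\bar b$. If the mutual information satisfies $I(\beta;V\mid\mathcal A)=o(d)$, then $\mathbb E[\beta-m_t\mid\mathcal A,V]\approx0$.

*Proof.* Write $\operatorname{mmse}(\mathcal B)=\mathbb E\|\beta-\mathbb E[\beta\mid\mathcal B]\|^2$. Let $\mathsf m(r)$ be this quantity for $\mathcal F_t$ when $\eta=r$. By (F2),
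$$
\mathbb E\|C_t\|_F^2=(\mathsf m(0)-\mathsf m(\delta))/\delta=O(d).
$$
The conditional second moment of $\langle\beta-m_t,f\rangle$ is at most $\|C_t\||f|^2/d$. This proves (a).

For (b), let $Y'=r\beta+\sqrt r\,G'$ with fresh noise. By (F2) and the chain rule,
$$
\frac r2\operatorname{mmse}(\mathcal A,V)\ge I(\beta;Y'\mid\mathcal A,V)\ge I(\beta;Y'\mid\mathcal A)-o(d)\ge\frac r2\operatorname{mmse}(\mathcal F_t,Y')-o(d).
$$
Moreover,
$$
\operatorname{mmse}(\mathcal F_t,Y')=\frac1\delta\int_0^\delta\mathsf m(\eta+r)\,d\eta\ge\operatorname{mmse}(\mathcal F_t)-r\,\mathsf m(0)/\delta .
$$
Letting $r\to0$ slowly gives $\operatorname{mmse}(\mathcal A,V)\ge\mathbb E\|\beta-\bar b\|^2-o(d)$. Pythagoras' identity now yields $\mathbb E[\beta\mid\mathcal A,V]\approx\bar b$. $\square$

We split the score as $s=w_t+h_t$, where
$$
\begin{gathered}
e_t=y-Xm_t,\qquad\xi_t=\epsilon-e_t=X(m_t-\beta),\qquad\hat c_t=|e_t|^2,\\
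w_t=X^\top e_t+\hat c_t(m_t-\beta),\qquad h_t=(X^\top X-\hat c_tI)(m_t-\beta).
\end{gathered}
$$
For $t=0$, set $e_0=0$, $\xi_0=\epsilon$, $\hat c_0=0$, $w_0=0$ and $h_0=s$. All these quantities are tame. Lemma 3(a) gives $\langle e_u,\xi_t\rangle\approx0$ for $u\le t$. It follows that
$$
|\xi_t|^2\approx\langle\epsilon,\xi_t\rangle\approx\alpha-\hat c_t,\qquad
\langle e_{t+1},\xi_t\rangle\approx|e_{t+1}-e_t|^2\approx\hat c_{t+1}-\hat c_t. \tag{5.5}
$$

We study this splitting through auxiliary variables with explicit densities. A *probe of stage $u$* is a pair $(b_a,z_a)$. Here $b_a$ is a fresh draw from the posterior given $\mathcal F_u$, and
$$
z_a=X^\top\epsilon_a+g_a,\qquad\epsilon_a=y-Xb_a,
$$
with a fresh standard Gaussian $g_a$. We also set $b_0=\beta$, $\epsilon_0=\epsilon$ and $z_0=s+g_0$. Given $\mathcal F_t$, the pair $(\beta,z_0)$ is exchangeable with the probes of stage $t$.

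**Lemma 4.** Let $0\le t\le T$, and take a fixed finite family $\mathcal P$ of probes of stages at most $\min(t+1,T)$. Let $\mathcal K$ be generated by $\beta,z_0,y,\Pi_t$, these probes and the data of the other machines. Then
$$
\mathbb E\Big[h_t-(\alpha-\hat c_t)g_0-\sum_{a\text{ of stage }t+1}(\hat c_{t+1}-\hat c_t)(b_a-m_{t+1}+g_a)\ \Big|\ \mathcal K\Big]\approx0 .
$$

*Proof.* Let $J=\nabla_X\log\phi_t$, with $J=0$ if $t=0$. Differentiating the Gaussian smoothing gives
$$
J=d\sqrt{(1-\tau)/\tau}\;\mathbb E[H\mid E],
$$
where $E$ is the event over $H$ whose probability is $\phi_t$. By (F3), $\|J\|_F^2\le2d\tau^{-1}\log(1/\phi_t)$.

The value $\phi_t$ is at least the conditional probability of the realized final transcript given all the data. There are at most $e^{Rd}$ transcripts, so $\mathbb P\{\log(1/\phi_t)>Rd+r\}\le e^{-r}$. Furthermore, $J$ is determined by $\mathcal F_t$ and $W_t$. Lemma 3(a) and Hölder's inequality therefore give
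$$
\mathbb E|J^\top\xi_t/d|^2\le d^{-3}\,\mathbb E\big[\|J\|_F^2\|X\|^2\|C_t\|\big]=O(\tau^{-1}d^{-1/2})\to0. \tag{5.6}
$$

Let $u(a)$ denote the stage of probe $a$. By (5.3) and (5.4), the conditional density of $X$ given $\mathcal K$ is smooth and positive. Its logarithmic gradient is
$$
\Lambda=-dX+\epsilon\beta^\top+J+\sum_{a\in\mathcal P}\Big(\epsilon_ab_a^\top-\mathbb E[\epsilon\beta^\top\mid\mathcal F_{u(a)}]\Big)
+\sum_{a\in\mathcal P\cup\{0\}}\big(\epsilon_ag_a^\top-Xg_ab_a^\top\big).
$$
Define $(\operatorname{div}\xi_t)_k=\sum_i\partial(\xi_t)_i/\partial X_{ik}$, holding the conditioning variables fixed. Differentiating (5.4) gives
$$
\operatorname{div}\xi_t=n(m_t-\beta)-\mathbb E[(\xi_t^\top\epsilon)\beta\mid\mathcal F_t]\quad(t\ge1),\qquad\operatorname{div}\xi_0=-n\beta .
$$
All terms have finite moments, so integration by parts yields
$$
\mathbb E[\Lambda^\top\xi_t+\operatorname{div}\xi_t\mid\mathcal K]=0 .
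$$

Divide this identity by $d$. By (5.5), the first two terms of $\Lambda$ and the divergence together contribute $-h_t$, up to $\approx$. The contribution of $J$ vanishes by (5.6). Also $\langle Xg_a,\xi_t\rangle\approx0$, because $g_a$ is independent of $(X,\xi_t)$. The index $a=0$ thus contributes $(\alpha-\hat c_t)g_0$.

For a probe of stage $u$, the covariance bound in Lemma 3(a) gives $\langle\epsilon_a,\xi_t\rangle\approx\langle e_u,\xi_t\rangle$. The conditional expectation in $\Lambda$ is the average of $\epsilon_ab_a^\top$ over that probe. Its total contribution is therefore
$$
\langle e_u,\xi_t\rangle\,(b_a-m_u+g_a).
$$
The coefficient is negligible for $u\le t$, and is given by (5.5) for $u=t+1$. $\square$

At each stage $t$, designate two *calibration probes*, numbered $1$ and $2$. Let $\gamma_t$ be a point of $d^{-1}\mathbb Z\cap[0,\alpha]$ closest to $\alpha+\frac12\langle z_1-z_2,b_1-b_2\rangle$. By Lemma 3(a) and (5.5),
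$$
\langle z_1-z_2,b_1-b_2\rangle\approx-|X(b_1-b_2)|^2\approx-2(\alpha-\hat c_t).
$$
Hence $\gamma_t\approx\hat c_t$. If we average $k\to\infty$ further probes of stage $t$, their conditional independence gives
$$
\frac1k\sum_ab_a\approx m_t,\qquad\frac1k\sum_a(z_a+\gamma_tb_a)-\gamma_t\beta\approx w_t. \tag{5.7}
$$
We will use the following diagonal argument. An error that tends to zero for every fixed number of probes also tends to zero when that number grows sufficiently slowly with $d$.

**Lemma 5.** Let $1\le t\le T$.

(a) Let $P$ be an orthogonal projection of rank $O(\sqrt d)$, determined by $\beta$, $\Pi_t$ and the data of the other machines. Then $Ph_t\approx0$.

(b) We have $\langle h_t,m_t-\beta\rangle\approx0$, and $\langle w_t,w_u\rangle\approx\hat c_u$ for $u\le t$.

(c) Let $\mathcal P$ be a fixed finite family of probes of stages at most $t$, including the calibration probes. Then
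$$
\mathbb E[\beta-m_t\mid\Pi_{t-1},\mathcal P,z_0+\gamma_t\beta]\approx0 .
$$

*Proof.* Enlarge a family as in (c) by a slowly growing number $k$ of probes of stage $t$. Averaging over these new probes, put
$$
\zeta=z_0+\gamma_t\beta-\frac1k\sum_a(z_a+\gamma_tb_a),\qquad\nu=1+\alpha-\gamma_t .
$$
Both are $\mathcal K$-measurable, and $\zeta\approx h_t+g_0$ by (5.7). Lemma 4 now reads
$$
\zeta\approx\nu\,\mathbb E[g_0\mid\mathcal K]. \tag{5.8}
$$
Since $Pg_0\approx0$, we obtain $P\zeta\approx0$, which proves (a).

Next, $\langle g_0,\zeta\rangle\approx1$, so (5.8) gives $|\zeta|^2\approx\nu$. Thus $|h_t|^2\approx\alpha-\hat c_t$. By (a), $h_t$ is asymptotically orthogonal to $\beta$. By Lemma 3(a), it is also asymptotically orthogonal to every tame $\mathcal F_t$-measurable vector. Hence $\langle h_t,m_t-\beta\rangle\approx0$ and $\langle h_t,w_u\rangle\approx0$ for $u\le t$. Since $|s|^2\approx\alpha$, we get $|w_t|^2\approx\hat c_t$. The identity $w_t=w_u+h_u-h_t$ completes (b).

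Finally, condition on all the generators of $\mathcal K$ except $z_0$. By (5.8) and (F4), the expected Kullback–Leibler divergence of the conditional law of $\zeta$ from $N(0,\nu I)$ is $o(d)$. Let $\mathcal A$ be generated by $\Pi_{t-1}$ and the enlarged family. The variance $\nu$ is $\mathcal A$-measurable, so convexity of the divergence gives
$$
I(\beta;z_0+\gamma_t\beta\mid\mathcal A)=I(\beta;\zeta\mid\mathcal A)=o(d).
$$
Lemma 3(b), with $\bar b$ supplied by (5.7), proves (c). $\square$

We can now show that the increments of $w_t$ behave like fresh Gaussian vectors. At each stage, use the calibration probes and $k$ further probes. With fresh standard Gaussian vectors $G_1,\dots,G_T$, define
$$
\bar w_t=\frac1k\sum_{a=3}^{k+2}(z_a+\gamma_tb_a)-\gamma_t\beta+\sqrt\delta\sum_{u=1}^tG_u,\qquad
\nu_t=(\gamma_t-\gamma_{t-1})_++\delta .
$$
The first sum is over probes of stage $t$, and $\bar w_0=0$, $\gamma_0=0$. Let
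$$
\mathcal H_t=\sigma(\beta,\Pi_{t-1},\gamma_1,\dots,\gamma_t,\bar w_1,\dots,\bar w_{t-1}).
$$

**Lemma 6.** If $k\to\infty$ sufficiently slowly, the conditional density of $\bar w_t$ given $\mathcal H_t$ satisfies
$$
\frac1d\log p(\bar w_t\mid\mathcal H_t)=-\frac12\log(2\pi e\nu_t)+o_{\mathbb P}(1).
$$

*Proof.* Write $\Delta=\bar w_t-\bar w_{t-1}$ and $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal H_t,\Delta]$. Apply (F4) to each of the two independent Gaussian summands $\sqrt\delta G_t$ and $k^{-1}\sum_{a\ge3}g_a$. It gives
$$
\psi:=-\nabla\log p(\Delta\mid\mathcal H_t)=\mathbb E'[G_t]/\sqrt\delta=\mathbb E'\Big[\sum_{a=3}^{k+2}g_a\Big]. \tag{5.9}
$$

First keep $k$ fixed. Apply Lemma 4 at levels $t-1$ and $t$, both times with the chosen probes of stages up to $t$. The independent vectors $G_u$ may be added to the conditioning. Now apply $\mathbb E'$, which removes the terms containing $g_0$, and subtract. Since $h_{t-1}-h_t=w_t-w_{t-1}$ and $\hat c_t-\hat c_{t-1}\approx\nu_t-\delta$, we get
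$$
\mathbb E'[w_t-w_{t-1}]\approx(\nu_t-\delta)\sum_{a=1}^{k+2}\mathbb E'[b_a-m_t+g_a]. \tag{5.10}
$$

For $a\ge3$, the conditioning depends on probe $a$ only through $z_a+\gamma_tb_a$. Exchange this probe with $(\beta,z_0)$ and apply Lemma 5(c). This gives $\mathbb E'[b_a-m_t]\approx0$.

For $a\in\{1,2\}$, the conditioning depends on probe $a$ only through $\gamma_t$, whose entropy is $O(\log d)$. Make the same exchange, and add further probes to the conditioning to approximate $m_t$. Lemma 3(b) with $V=\gamma_t$ again gives $\mathbb E'[b_a-m_t]\approx0$. For these two probes, (F3) also gives $\mathbb E\|\mathbb E'[g_a]\|^2=O(\log d)$.

Thus (5.10) reduces to $\mathbb E'[w_t-w_{t-1}]\approx(\nu_t-\delta)\psi$. This remains true when $k\to\infty$ sufficiently slowly. In that case (5.7) gives $\Delta\approx w_t-w_{t-1}+\sqrt\delta G_t$, so (5.9) yields
$$
\Delta\approx\nu_t\psi .
$$
By (F4), the logarithm of the ratio of $p(\Delta\mid\mathcal H_t)$ to the $N(0,\nu_tI)$ density has expectation $o(d)$. The negative part of a log-likelihood ratio has expectation at most one. Hence this logarithm is $o_{\mathbb P}(d)$. Finally, $|\Delta|^2\approx\nu_t$ by Lemma 5(b), which evaluates the Gaussian density. $\square$

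We now restore the machine index and measure how much of each score has been disclosed. Set $V_{j,0}=\{0\}$. Let $V_{j,t}$ be spanned by $V_{j,t-1}$ and the leading $\lceil\sqrt d\rceil$ eigenvectors of $\mathbb E[s_js_j^\top\mid\beta,\Pi_t]$. Let $v_{j,t}$ be the projection of $s_j$ onto $V_{j,t}$, and put
$$
\hat x_{j,t}=|v_{j,t}|^2 .
$$
These numbers are nondecreasing in $t$.

**Lemma 7.** For all $j$ and $1\le t\le T$,
$$
\hat c_{j,t}\le F_j\Big(\lambda+\eta+\sum_{i\ne j}\hat x_{i,t-1}\Big)+o_{\mathbb P}(1),\qquad
\widehat D\Big(\lambda+\eta+\sum_i\hat x_{i,T}\Big)\ge1-o_{\mathbb P}(1).
$$

*Proof.* Let $f$ be tame and independent of $Z_i$ given $(\beta,\Pi_t)$. On $V_{i,t}^\perp$, the conditional second moment matrix of $s_i$ has norm at most $\sqrt d\,\mathbb E[|s_i|^2\mid\beta,\Pi_t]$. For $t=0$, this holds because the matrix is $(n_i/d)I$. Therefore
$$
\langle s_i,f\rangle\approx\langle v_{i,t},f\rangle. \tag{5.11}
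$$

Let $s_0=Y-(\lambda_d+\eta)\beta$. The vectors $s_0,\dots,s_M$ are asymptotically orthogonal, and $|s_0|^2\approx\lambda+\eta$. By (5.11) and conditional independence of the $Z_i$, they remain asymptotically orthogonal if any of the $s_i$, $i\ge1$, are replaced by $v_{i,t}$ for a common $t$.

Given all data, all smoothing matrices and $\Pi_0$, the law of $\beta$ is $N(m,Q^{-1})$, where $Q=(\lambda_d+\eta)I+\sum_iA_i$. Also $\sum_{i=0}^Ms_i=Q(m-\beta)$. Gaussian concentration shows that every tame function $b$ of these conditioning variables satisfies
$$
\Big\langle b-\beta,\sum_{i=0}^Ms_i\Big\rangle\approx1. \tag{5.12}
$$
Take $b=\widehat\beta$, and use (5.11) to replace each $s_i$, $i\ge1$, by $v_{i,T}$. The Cauchy–Schwarz inequality gives the second assertion.

For the first assertion, omit the indices $j,t$ and put
$$
f=s_0+\sum_{i\ne j}v_{i,t-1},\qquad\hat\ell=\lambda+\eta+\sum_{i\ne j}\hat x_{i,t-1},\qquad r=|m_{j,t}-\beta|^2 .
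$$
We have $|f|^2\approx\hat\ell$ and $\langle s,f\rangle\approx0$. Lemma 5 gives $\langle h,f\rangle\approx0$ and $|w|^2\approx\hat c$. Thus $|w+f|^2\approx\hat c+\hat\ell$.

By (5.11), (5.12) and Lemma 5(b), $\langle m_{j,t}-\beta,w+f\rangle\approx1$. Hence $r(\hat c+\hat\ell)\ge1-o_{\mathbb P}(1)$. On the other hand,
$$
0\approx\langle h,m_{j,t}-\beta\rangle=|\xi|^2-\hat cr\approx\alpha_j-\hat c-\hat cr .
$$
Combining the two relations gives $(\alpha_j-\hat c)(\hat c+\hat\ell)\ge\hat c-o_{\mathbb P}(1)$. Comparison with the positive root of (2.1) proves the assertion. $\square$

*Proof of Theorem 1.* Given $\Pi_0$, let $p$ be the joint density of $\beta$, $\Pi_T$ and all the $\gamma_{j,t},\bar w_{j,t}$. We use counting measure for the discrete variables. We bound $p$ in the forward direction of time, and compare it with a density built in the backward direction.

For the forward bound, start with $\beta$. In each round, reveal the $\gamma_{j,t}$, then the $\bar w_{j,t}$, and then the messages. Discrete conditional probabilities are at most one. By (5.3), the auxiliary variables of different machines up to stage $t$ are independent given $(\beta,\Pi_{t-1})$. Thus $p\le p_0(\beta)\prod_{j,t}p(\bar w_{j,t}\mid\mathcal H_{j,t})$, and Lemma 6 gives
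$$
\frac1d\log p\le-\frac12\log\frac{2\pi e}{\lambda+\eta}-\frac12\sum_{j,t}\log(2\pi e\nu_{j,t})+o_{\mathbb P}(1). \tag{5.13}
$$

For a subspace $E$ of dimension $O(\sqrt d)$, with orthogonal projection $P_E$, let $q_E$ be the uniform mixture of the densities
$$
N(0,\ \sigma P_{E^\perp}+dP_E),\qquad\sigma\in\{1/d,2/d,\dots,d\}.
$$
Keeping the component with $\sigma$ closest to $|P_{E^\perp}z|^2$ shows that
$$
\frac1d\log q_E(z)\ge-\frac12\log\big(2\pi e|P_{E^\perp}z|^2\big)-o(1). \tag{5.14}
$$
This holds uniformly when $|z|$ is bounded and $|P_{E^\perp}z|$ is bounded away from zero.

Set $E_{j,T}=V_{j,T}$, and $E_{j,t}=V_{j,t}+\operatorname{span}(\bar w_{j,t+1})$ for $t<T$. Define
$$
q=e^{-Rd}\,q_{\{0\}}(\beta-\widehat\beta)\prod_{j,t}\frac{q_{E_{j,t}}(\bar w_{j,t})}{\alpha_jd+1}.
$$
Integrate over the $\bar w_{j,t}$ in increasing order of $t$, then over $\beta$, and then sum over the discrete variables. The total mass of $q$ is at most one. Markov's inequality therefore gives $\log q\le\log p+\sqrt d$ with probability tending to one.

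To evaluate $q$, put $\Delta_{j,t}=\hat c_{j,t}+\delta t-\hat x_{j,t}$, so that $\Delta_{j,0}=0$. By (5.7) and Lemma 5(a), the projections of $\bar w_{j,t}$ and $\bar w_{j,t+1}$ onto $V_{j,t}$ are both $\approx v_{j,t}$. By Lemma 5(b), the Gram matrix of their orthogonal components is asymptotically
$$
\begin{pmatrix}\Delta_{j,t}&\Delta_{j,t}\\ \Delta_{j,t}&\Delta_{j,t}+\nu_{j,t+1}\end{pmatrix}.
$$
Lemma 5 also gives $\hat x_{j,t}\le\hat c_{j,t}+o_{\mathbb P}(1)$, so $\Delta_{j,t}\ge\delta-o_{\mathbb P}(1)$ for $t\ge1$. Up to $o_{\mathbb P}(1)$, it follows that
$$
|P_{E_{j,T}^\perp}\bar w_{j,T}|^2=\Delta_{j,T},\qquad
|P_{E_{j,t}^\perp}\bar w_{j,t}|^2=\frac{\Delta_{j,t}\nu_{j,t+1}}{\Delta_{j,t}+\nu_{j,t+1}}\quad(t<T).
$$
By Lemma 7, $\widehat D$ is bounded away from zero with probability tending to one. We may thus apply (5.14) to every continuous factor of $q$. Comparison with (5.13) yields
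$$
R\ge\frac12\log\frac1{(\lambda+\eta)\widehat D}+\frac12\sum_{j,t}\log\frac{\Delta_{j,t-1}+\nu_{j,t}}{\Delta_{j,t}}-o_{\mathbb P}(1). \tag{5.15}
$$

On the event that $\Delta_{j,t}>0$ for all $j$ and $t\ge1$, define a random schedule by
$$
\rho_{j,t}=\frac12\log\frac{\hat c_{j,t}+\delta t-\hat x_{j,t-1}}{\hat c_{j,t}+\delta t-\hat x_{j,t}}\ge0 .
$$
The second term of (5.15) equals $\sum\rho_{j,t}+o_{\mathbb P}(1)$. Moreover,
$$
\hat x_{j,t}=e^{-2\rho_{j,t}}\hat x_{j,t-1}+(1-e^{-2\rho_{j,t}})(\hat c_{j,t}+\delta t).
$$
Compare this recursion with (2.2). By Lemma 7 and the monotonicity and Lipschitz continuity of $F_j$, induction gives $\hat x_{j,t}\le x_{j,t}(\rho)+C\delta+o_{\mathbb P}(1)$. Here $C$ depends only on $M,T,\lambda$ and the $\alpha_j$.

These estimates hold with probability tending to one, while $\widehat D\le D+o(1)$ has probability bounded away from zero. Choose an outcome on which all of them hold, and use the second assertion of Lemma 7. For every $\delta$, we obtain a deterministic schedule with
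$$
L_T(\rho)+C'\delta\ge\frac1D,\qquad\frac12\log\frac1{(\lambda+\delta)D}+\sum_{j,t}\rho_{j,t}\le R+\delta,
$$
where $C'$ does not depend on $\delta$. These schedules lie in a compact set. A limit point as $\delta\to0$ shows that $R_T(D)\le R$. This proves the first assertion.

The same compactness argument shows that (2.3) is lower semicontinuous in $\lambda$. If $R<R_T(D)$, we can therefore apply the first assertion with a slightly larger precision $\lambda'>\lambda$. That prior gives probability tending to one to $\{|\beta|^2\le1/\lambda\}$, which proves the second assertion. $\square$

## Appendix A. Some Standard Facts

**(F1) Wishart matrices** (see [15]). The norm $\|X_j\|$ is bounded in every $L^p$, and it is bounded by a constant with probability tending to one. The spectral distribution of $A_j$ converges to a Marchenko–Pastur law $\pi_j$, which satisfies
$$
\int\frac{\pi_j(dr)}{r+\ell}=\frac1{\ell+F_j(\ell)}.
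$$
The matrices $A_j$ are asymptotically free. That is, $d^{-1}\operatorname{tr}[K_1(A_{j_1})\cdots K_p(A_{j_p})]\to0$ in probability whenever $p\ge1$, consecutive indices differ, and each continuous $K_k$ has mean zero under $\pi_{j_k}$.

**(F2) Gaussian channels** [10, 11, 13]. Let $\beta$ have finite moments. Let $Y_r=r\beta+\sqrt r\,G$, where $G$ is standard Gaussian and independent of $(\beta,\mathcal B)$. Then $\mathsf m(r)=\operatorname{mmse}(\mathcal B,Y_r)$ satisfies
$$
I(\beta;Y_r\mid\mathcal B)=\frac12\int_0^r\mathsf m(u)\,du,\qquad
\mathsf m'(r)=-\mathbb E\|\operatorname{Cov}(\beta\mid\mathcal B,Y_r)\|_F^2 .
$$

**(F3) Conditional Gaussian means.** For a standard Gaussian vector $G$ and an event $E$,
$$
\|\mathbb E[G\mid E]\|^2\le2\log(1/\mathbb P(E)).
$$
Indeed, for $v=\mathbb E[G\mid E]$, Jensen's inequality gives $e^{\|v\|^2}\le\mathbb E[e^{v^\top G}\mid E]\le e^{\|v\|^2/2}/\mathbb P(E)$.

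**(F4) Scores and relative entropy.** Let $\zeta=\zeta'+\sqrt\sigma G$, with $G$ standard Gaussian and independent of $(\zeta',\mathcal B)$. Differentiating the convolution gives
$$
\psi:=-\nabla\log p(\zeta\mid\mathcal B)=\mathbb E[G\mid\mathcal B,\zeta]/\sqrt\sigma .
$$
For every $\mathcal B$-measurable $\nu>0$, the Gaussian logarithmic Sobolev inequality [12] gives
$$
\mathbb E\,\mathrm{KL}\big(p(\cdot\mid\mathcal B)\,\|\,N(0,\nu I)\big)\le\tfrac12\,\mathbb E\big[\nu\|\psi-\zeta/\nu\|^2\big].
$$

## Appendix B. Proof of Corollary 1

For $T=1$, we have $x_{j,1}=F(\lambda)(1-e^{-2\rho_{j,1}})$. By concavity, equal rates are optimal, which proves (a). Postponing one machine's message to round 2 strictly increases its value of $c$, and hence the final precision. The schedule can then be scaled down, which proves (b).

For (c), the concave function $F(\lambda+(M-1)z)-z$ is positive at zero and vanishes at $z=(1/D_*-\lambda)/M>x$. It is thus bounded away from zero on $[0,x]$. For large $T$, the values $x_{j,t}=tx/T$ therefore arise from a schedule. Its cost converges to the stated integral.

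Conversely, take any schedule with $L_T(\rho)=1/D$. Interpolate the vectors $(x_{j,t})_j$ linearly in $t$, and put $L=\lambda+\sum_jx_j$ along this path. Define
$$
\Gamma(L,u)=\int_0^u\frac{dz}{F(L-z)-z}.
$$
During round $t$ we have $F(L-x_j)\ge c_{j,t}$. Hence
$$
2\sum_{j,t}\rho_{j,t}\ge\sum_j\int\frac{dx_j}{F(L-x_j)-x_j}
=\sum_j\Gamma(1/D,x_{j,T})-\int_\lambda^{1/D}\sum_j\partial_L\Gamma(L,x_j)\,dL .
$$
Both $\Gamma(L,\cdot)$ and $-\partial_L\Gamma(L,\cdot)$ are convex on $[0,\max_jx_j]$. Indeed, their derivatives are
$$
\frac1{F(L-u)-u}\qquad\text{and}\qquad\frac{F'(L-u)}{(F(L-u)-u)^2},
$$
and these increase in $u$ because $F$ is increasing and concave. By Jensen's inequality, replacing every $x_j$ by the mean $(L-\lambda)/M$ can only decrease the right-hand side. For this symmetric path, the same identity gives the value $M\int_0^x[F(\lambda+(M-1)z)-z]^{-1}dz$. This proves (c). $\square$

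## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[2] L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.*, 2020.

[3] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[4] T. T. Cai and H. Wei. Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms. arXiv:2001.08877.

[5] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[6] S. Chatterjee. Spin glasses and Stein's method. *Probab. Theory Related Fields*, 2010.

[7] E. Dobriban and Y. Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *J. Mach. Learn. Res.*, 2020.

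[8] E. Dobriban and Y. Sheng. Distributed linear regression by averaging. *Ann. Statist.*, 2021.

[9] J. C. Duchi, M. I. Jordan, M. J. Wainwright and Y. Zhang. Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

[10] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, 2022.

[11] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.

[12] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[13] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.

[14] P. Han, J. Zhu, R. Niu and D. Baron. Multi-processor approximate message passing using lossy compression. *ICASSP*, 2016.

[15] F. Hiai and D. Petz. *The Semicircle Law, Free Random Variables and Entropy*. American Mathematical Society, 2000.

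[16] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory*, 2018.

[17] T. P. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.

[18] Y. Oohama. Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder. *IEEE Trans. Inform. Theory*, 2005.

[19] V. Prabhakaran, D. Tse and K. Ramchandran. Rate region of the quadratic Gaussian CEO problem. *ISIT*, 2004.

[20] S. Rangan, P. Schniter and A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inform. Theory*, 2019.

[21] J. D. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. *Inf. Inference*, 2016.

[22] T. Tanaka, K.-K. K. Kim, P. A. Parrilo and S. K. Mitter. Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs. *IEEE Trans. Automat. Control*, 2017.

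[23] A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inform. Theory*, 1976.

[24] Y. Zhang, J. C. Duchi and M. J. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.*, 2015.
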